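# Rate-Optimal Specification Tests for Smooth Nonlinear Semiparametric Models without Identification Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies tests of the model $E[Y|X]=f(X,\theta,h)$, where $f$ has a Lipschitz derivative in its parameters and the unknown functions $h$ have series approximation errors of order $m^{-\alpha}$ for a known $\alpha>1/2$. No identification or rank condition is imposed. The errors are sub-Gaussian and may be heteroskedastic, and the $d$ regressors have a density bounded above and below. I construct a degrees of freedom correction that is updated inside the least squares minimization. The resulting series test is asymptotically standard normal uniformly over the null. With a data-driven number of terms, it detects deviations of smoothness $s\ge d/2$, up to the order of the basis, at distance
$$\big(\sqrt{\log\log n}/n\big)^{2s/(4s+d)}+n^{-2\alpha/(4\alpha+1)}\log^2 n$$
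from the model. The first term is the adaptive rate for a simple null. Up to logarithms, the second is the rate for estimating functions twice as smooth as $h$. Neither exponent can be improved over this class of models.

## 1 Introduction

Economic theory often says how unknown functions are combined but not what they are. Demand may be a product of two functions, Engel curves may have low rank, and a group of inputs may act through an aggregate. Such models are nonlinear in the unknown functions, which often lose identification at some parameter values. A researcher who wants to check the specification does not know whether the data come from near such a value.

The closest work to this paper is Korolev (2019). He poses the generic null hypothesis $E[Y|X]=f(X,\theta,h)$ and develops a heteroskedasticity robust series test for the case in which $f$ is well approximated by a linear combination of $m$ series terms. The residuals are then a projection of the data, so a degrees of freedom correction accounts for the estimation variance. With $r$ restrictions, he can allow $m=O(r)$, whereas the conventional argument requires $m^2/r\to0$. He observes that this halves the smoothness needed of $h$. Nonlinear semiparametric models lie outside his argument, and he leaves the theory of data-driven tuning open.

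I show that this gain requires neither linearity nor identification. Suppose that $f$ has a Lipschitz derivative in the parameters, that $h$ has a known approximation exponent $\alpha>1/2$, that the errors are sub-Gaussian, and that the design density is bounded above and below. Under the null, a corrected sum of squared residuals then equals the sum of squared errors up to
$$O\big(n^{1/(4\alpha+1)}\log n\big).$$
The usual bound, based on the error in estimating the model, is $n^{1/(2\alpha+1)}$. The difference of two corrected sums of squares gives a test with normal critical values, and its number of series terms can be chosen from the data.

For an illustration, let $f$ act on the values of functions that have at most $p$ of the $d$ regressors as arguments. Let these functions and the deviations from the model have the same smoothness $s\ge d/2$. Arguments based on estimating the null model give the simple-null testing rate $n^{-2s/(4s+d)}$ when $p\le d/2$. I prove that this is the minimax rate for every $p<d$ and every twice differentiable $f$ of this form. For rougher nuisance functions a second term $n^{-2\alpha/(4\alpha+1)}$ appears. I show that it is unavoidable, up to logarithms, even when $f$ is quadratic.

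Minimax rates for simple and parametric nulls are due to Ingster (1993) and Guerre and Lavergne (2002), and adaptive rates to Spokoiny (1996) and Horowitz and Spokoiny (2001). My rule for selecting the number of terms is a version of those in Guerre and Lavergne (2005) and Guay and Guerre (2006). For general composite nulls, Gayraud and Pouet (2005) obtain the simple-null rate under an entropy condition. As Blanchard, Carpentier and Gutzeit (2018) explain, that method yields the sum of the detection rate and the estimation rate of the null class. Larger nulls have been handled through special structure. Fan, Zhang and Zhang (2001) treat varying coefficient models, and Comminges and Dalalyan (2013) treat nulls defined by a quadratic functional. The semiparametric equality restrictions in Breunig and Chen (2021), who also allow endogeneity, are linear in the unknown function.

A second strand of work concerns nonlinear moment models. Chen and Pouzo (2015) and Chernozhukov, Newey and Santos (2023) develop general sieve inference from local approximations and convergence rates. With finitely many weakly identified parameters, one can forgo the degrees of freedom correction, as in Stock and Wright (2000), or bound the curvature of the model, as in Andrews and Mikusheva (2016). Here the parameter is infinite dimensional and need not be estimable, and the set of regression functions may have singular points.

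Section 2 gives examples. Section 3 constructs the test, Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Motivating Examples

A demand model with a multiplicative demographic shifter is
$$Y=h_1(PRICE,INCOME)\,h_2(INCOME,AGE)+\varepsilon .$$
If all functions have smoothness two, the estimation rate of this model is $n^{-1/3}$. The test below attains $n^{-4/11}$, which would be optimal even if $h_1$ and $h_2$ were known.

Rank restrictions such as those in Lewbel (1991) lead to
$$Y=\sum_{l=1}^{R}h_{1l}(X_1)h_{2l}(X_2)+\varepsilon .$$
The derivative of this model loses rank when the true rank is below $R$. In the smooth transition model
$$Y=h_1(X_1)+h_2(X_1)\Lambda\big(X_2-h_3(X_1)\big)+\varepsilon ,$$
with $\Lambda$ logistic, $h_3$ is unidentified wherever $h_2$ vanishes. Unknown functions may also be nested, as in models with an unknown link or the weakly separable model $Y=h_0(X_1,h_1(X_2))+\varepsilon$.

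## 3 The Model and Specification Test

### 3.1 The Model and Null Hypothesis

The observations $(Y_i,X_i)$, $i\le n$, are i.i.d., with
$$Y_i=g(X_i)+\varepsilon_i,\qquad E[\varepsilon_i|X_i]=0 .$$
The parameter $\eta=(\theta,h)$ lies in a normed space $(\mathbb B,\|\cdot\|)$. Write $f_\eta=f(\cdot,\eta)$. For a known nonempty set $\mathcal H\subset\mathbb B$, the null hypothesis is
$$H_0:\quad g=f_{\eta_0}\ \text{ for some }\eta_0\in\mathcal H .$$

The aim is to test the functional form and not the smoothness bounds that define $\mathcal H$. I therefore measure misspecification by
$$\Delta(g)=\inf_{\eta\in\mathcal H^+}\big(E[(g(X)-f_\eta(X))^2]\big)^{1/2},\qquad \mathcal H^+=\{\eta+v:\eta\in\mathcal H,\ \|v\|\le1\}.$$
This is at least the distance to the model with unrestricted parameters, so the power guarantees below also hold for that distance.

I write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. In vector expressions, a function stands for the vector of its values at $X_1,\dots,X_n$.

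### 3.2 Series Estimators

Let $\dot f_\eta[v]$ be the derivative of $f_\eta$ in the direction $v$. Fix an expansion $\eta=\sum_{j\ge1}b_j(\eta)\psi_j$ of each $\eta\in\mathcal H$, with coefficients of order $j^{-\alpha}$. Section 4 gives the precise requirements. Set
$$a=\lceil n^{1/(4\alpha+1)}\rceil,\qquad m=a^2,\qquad \tau=a^{-\alpha}.$$
The estimator searches nonlinearly over $a$ coefficients and adjusts $m$ coefficients linearly.

For an integer $K\ge1$, group the elements of $\mathcal H$ according to the integers
$$\lfloor K^{\alpha+1}b_j(\eta)/j\rfloor,\qquad j=1,\dots,K .$$
Choose one representative from each group. Let $\pi_K\eta$ be the representative of $\eta$, let $\mathcal N_K$ be the set of representatives, and put $\mathcal N=\mathcal N_a$.

For $z\in\mathbb R^m$ define
$$v(z)=\sum_{j\le m}\omega_jz_j\psi_j,\qquad \omega_j=\tau\min\{j/a,\ (j/a)^{1/2-\alpha}\}.$$
Let $W_\eta$ be the $n\times m$ matrix with $(W_\eta z)_i=\dot f_\eta[v(z)](X_i)$. For an $n\times n$ orthogonal projection $M$, the ridge smoother associated with $MW_\eta$ is
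$$S(M,\eta)=MW_\eta\big(W_\eta'MW_\eta+I\big)^{-1}W_\eta'M .$$

To capture deviations from the null, fix an integer $\bar s\ge d/2$. Use piecewise polynomials of total degree less than $\bar s$ on a partition of $[0,1]^d$ into equal dyadic cubes. Index these spaces by their dimension $r$. Let $P_r$ be the corresponding least squares projection in $\mathbb R^n$, and let $M_r=I-P_r$. The admissible dimensions are
$$\mathcal R_n=\{r:\ a^2\log^3n\le r\le n^{2/3}\},\qquad r_0=\min\mathcal R_n .$$
This set is nonempty for large $n$ when $\alpha>1/2$.

Preliminary residuals are needed to estimate variances. Let $r_*$ be the largest dimension not exceeding $\sqrt n$. Let $\tilde\eta$ minimize $|M_{r_*}(Y-f_\eta)|$ over $\mathcal N$, and set $\hat\varepsilon=M_{r_*}(Y-f_{\tilde\eta})$.

### 3.3 Test Statistics

The corrected sum of squares is
$$Q(M)=\min_{\eta\in\mathcal N,\ |z|_\infty\le\log n}\Big\{|M(Y-f_\eta-W_\eta z)|^2+|z|^2+\sum_{i=1}^nS(M,\eta)_{ii}\,\hat\varepsilon_i^2\Big\}.\tag{1}$$
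The last term is a heteroskedasticity robust count of the degrees of freedom used at $\eta$. It is minimized together with the fit, in the spirit of the continuous updating of Hansen, Heaton and Yaron (1996). Its coefficient is one, rather than two as in Mallows (1973), because the target is $|M\varepsilon|^2$ and not a prediction error.

Define
$$T_r=Q(I)-Q(M_r)-\sum_iP_{r,ii}\hat\varepsilon_i^2,\qquad \hat V_r=2\sum_{i\ne j}P_{r,ij}^2\hat\varepsilon_i^2\hat\varepsilon_j^2,\qquad t_r=T_r/\hat V_r^{1/2}.$$
For the data-driven version, let $\gamma_n=2\sqrt{\log\log n}$ and
$$\hat r\in\arg\max_{r\in\mathcal R_n}\big\{T_r-\gamma_n\hat V_r^{1/2}1\{r>r_0\}\big\},\qquad \hat t=T_{\hat r}/\hat V_{r_0}^{1/2}.$$
Each test rejects at level $\beta$ when its statistic exceeds $c_\beta=\Phi^{-1}(1-\beta)$.

**Remark 1.** Suppose that the model is linear with $m$ terms, all in the range of $P_r$, and that the error variance is known to be one. Without the penalty and the constraint, $T_r$ becomes the LM quadratic form minus the number of restrictions $r-m$. This is Korolev's centering.

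## 4 Asymptotic Theory

### 4.1 Behavior of the Test Statistic under the Null

Fix a constant $B\ge2$.

**Assumption 1.** $X$ has a density on $[0,1]^d$ with values in $[1/B,B]$. Almost surely, $E[\varepsilon^2|X]\ge1/B$ and $E[\exp(\varepsilon^2/B^2)|X]\le2$.

**Assumption 2.** The function $f_\eta$ is defined and measurable for $\eta\in\mathcal H^+$. For each $\eta\in\mathcal H$, the map $v\mapsto\dot f_\eta[v]$ is linear. For all $\eta,\bar\eta\in\mathcal H$ and $\|v\|\le1$, the following hold at every $x$:
$$|f_\eta|\le B,\qquad |\dot f_\eta[v]|\le B\|v\|,\qquad |\dot f_\eta[v]-\dot f_{\bar\eta}[v]|\le B\|\eta-\bar\eta\|\|v\|,$$
$$|f_{\eta+v}-f_\eta-\dot f_\eta[v]|\le B\|v\|^2 .$$

**Assumption 3.** (a) For all $K\ge1$ and real $c_j$, $\|\sum_{K\le j<2K}c_j\psi_j\|\le B\max_{K\le j<2K}|c_j|$. (b) For a known $\alpha>1/2$, $|b_j(\eta)|\le Bj^{-\alpha}$ for all $j$ and all $\eta\in\mathcal H$.

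Assumption 2 contains only upper bounds. The map $\eta\mapsto f_\eta$ need not be injective, and its derivative may vanish or change rank.

**Example 1 (pointwise models).** Let
$$f_\eta(x)=\phi\big(x,\theta,h_1(x_{(1)}),\dots,h_q(x_{(q)})\big),$$
where $x_{(l)}$ is a subvector of $x$ of dimension $p_l$. Suppose that $\phi$ and its first two derivatives in the arguments other than $x$ are bounded on bounded sets. Let $\theta$ range over a bounded set and $h_l$ over a Hölder ball of order $s_l$. Assumption 2 holds in the supremum norm by Taylor's theorem.

For the $\psi_j$, take the coordinate vectors of $\theta$, followed by the interleaved wavelet bases of the $h_l$ (Cohen, Daubechies and Vial, 1993), each wavelet scaled to have norm one. The indices $K\le j<2K$ involve a bounded number of resolution levels, and the supports within a level have bounded overlap. At level $t$, the coefficients of $h_l$ are $O(2^{-ts_l})$ and their indices are of order $2^{tp_l}$. So Assumption 3 holds with $\alpha=\min_ls_l/p_l$, if this exceeds $1/2$.

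**Example 2 (nested models).** Let $f=h_0(u_\eta)$, where $u_\eta$ is a vector of $p_0$ models that satisfy Assumptions 2 and 3 with exponent $\alpha_1$. Let $h_0$ range over a Hölder ball of order $s_0\ge2$ on a cube containing the values of $u_\eta$, $\eta\in\mathcal H^+$. Use the $C^1$ norm for $h_0$ and its wavelets. The derivative is $v_0(u_\eta)+\nabla h_0(u_\eta)'\dot u_\eta[v]$, and Assumption 2 follows because $v_0$ and $\nabla h_0$ are Lipschitz. Assumption 3 holds with $\alpha=\min\{\alpha_1,(s_0-1)/p_0\}$, if this exceeds $1/2$. The construction can be iterated.

Fix $s\in[d/2,\bar s]$. Let $\mathcal P(s)$ contain the distributions that satisfy Assumption 1 and have
$$g=f_{\eta_0}+\delta,\qquad \eta_0\in\mathcal H,$$
where $\delta$ has Hölder norm of order $s$ at most $B$. The null class $\mathcal P_0$ is the subset with $\delta=0$. The abbreviation w.p.a.1 means with probability approaching one, uniformly over $\mathcal P(s)$. Put $\mathcal M=\{I\}\cup\{M_r:r\in\mathcal R_n\}$.

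The first theorem is the main step.

**Theorem 1.** *Under Assumptions 1–3, for each $\epsilon\in(0,1)$ there is a constant $C$ such that, w.p.a.1, for all $M\in\mathcal M$,*
$$-Ca\log n\ \le\ Q(M)-|M\varepsilon|^2\ \le\ (1+\epsilon)|M\delta|^2+Ca\log n,\tag{2}$$
*and*
$$Q(I)-|\varepsilon|^2\ \ge\ (1-\epsilon)\,n\Delta(g)^2-Ca\log^4n .\tag{3}$$

**Theorem 2.** *Under Assumptions 1–3, uniformly over $\mathcal P_0$, $t_{r}\overset{d}{\to}N(0,1)$ for every sequence $r\in\mathcal R_n$. Also uniformly over $\mathcal P_0$, $P(\hat r=r_0)\to1$ and $\hat t\overset{d}{\to}N(0,1)$.*

### 4.2 Behavior of the Test Statistic under Alternatives

Let $\sigma_i^2=E[\varepsilon_i^2|X_i]$ and $V_r=2\sum_{i\ne j}P_{r,ij}^2\sigma_i^2\sigma_j^2$.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $d/2\le s\le\bar s$.*

*(a) There is a constant $C$ such that $P(\hat t>c_\beta)\to1$ uniformly over the distributions in $\mathcal P(s)$ with*
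$$\Delta(g)\ \ge\ C\Big\{\big(\sqrt{\log\log n}/n\big)^{2s/(4s+d)}+n^{-2\alpha/(4\alpha+1)}\log^2n\Big\}.$$

*(b) Let $\alpha>s/d$, and take $r\in\mathcal R_n$ of order $n^{2d/(4s+d)}$. For any $C_n\to\infty$, $P(t_r>c_\beta)\to1$ uniformly over the distributions in $\mathcal P(s)$ with $\Delta(g)\ge C_nn^{-2s/(4s+d)}$.*

*(c) If $r\in\mathcal R_n$ and $a\log^4n+nr^{-2s/d}=o(\sqrt r)$, then uniformly over $\mathcal P(s)$,*
$$P(t_r>c_\beta)\ \ge\ E\,\Phi\big(n\Delta(g)^2/V_r^{1/2}-c_\beta\big)-o(1).$$

The statistic $\hat t$ does not use $s$. The expression in (c) is the familiar local power of a series test against a deviation of norm $\Delta(g)$ from a known regression function; compare Hong and White (1995).

### 4.3 Lower Bounds

**Theorem 4.** *Let $d/2\le s\le\bar s$. Consider any sequence of tests whose asymptotic size over $\mathcal P_0$ is at most $\beta$.*

*(a) Take any model in Example 1 with $p_l<d$ for all $l$. For each $\epsilon>0$ there is $c>0$, not depending on the tests, such that for large $n$ some distribution in $\mathcal P(s)$ with $\Delta(g)\ge cn^{-2s/(4s+d)}$ is rejected with probability at most $\beta+\epsilon$.*

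*(b) Take $f_h(x)=h(x_1,\dots,x_p)^2$, where $p\le d$ and $\mathcal H$ is the unit Hölder ball of order $s_h=\alpha p$. There are $c>0$ and distributions in $\mathcal P(s)$, with $\delta$ constant in $x$ and*
$$\Delta(g)\ge c\,n^{-2\alpha/(4\alpha+1)}(\log n)^{-4s_h-2},$$
*that are rejected with probability at most $\beta+o(1)$.*

*Both statements hold even if the design is known to be uniform and the errors standard normal.*

Theorems 2, 3(b) and 4(a) together give the following result.

**Corollary 1.** *Let $d/2\le s\le\bar s$, and take any model in Example 1 with $p_l<d$ and $s_l/p_l>s/d$ for all $l$. Its minimax separation rate over $\mathcal P(s)$ is $n^{-2s/(4s+d)}$. In particular, this holds when every unknown function has smoothness $s$ and omits at least one regressor.*

### 4.4 Discussion of the Results

Korolev's bias condition $nm^{-2\alpha}/\sqrt r\to0$, with $m=O(r)$, requires $r\gg n^{2/(4\alpha+1)}$. Up to a logarithmic factor, this is the lower end of $\mathcal R_n$. Nonlinear and unidentified models thus need essentially the same condition that he imposes on linear ones.

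The reason is a balance that holds at every scale. Knowing $\eta$ within $\tau$ makes the model linear up to an error $\tau^2$, which contributes $n\tau^4\le a$ to the sum of squares. There are $e^{O(a)}$ such linear pieces, each of dimension $a^2$. A union bound over the pieces would give fluctuations of order $a^{3/2}$. However, parameters within $K^{-\alpha}$ of each other have smoothers that effectively differ in only $a^2/K$ directions, and there are only $e^{O(K)}$ distinguishable parameters at that scale. Each scale therefore contributes
$$\sqrt{K\cdot a^2/K}=a .$$
A related doubling of smoothness occurs in the paralinearization theorem of Bony (1981), although that theorem is not used here.

The results have limits. The tail condition is stronger than Korolev's moment condition. The set $\mathcal H$ and the exponent $\alpha$ are part of the null hypothesis, so only the number of terms under the alternative is data-driven. The minimization over $z$ is a convex quadratic program, but the search over $\mathcal N$ is global. The powers of $\log n$ are not claimed to be sharp, and Theorem 4(a) does not cover nested models.

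## 5 Conclusion

The degrees of freedom correction extends from linear semiparametric models to models that are smooth in their parameters, whether or not those parameters are identified. Under Assumptions 1–3 it gives a heteroskedasticity robust test with normal critical values. Up to logarithms, the unknown functions cost no more than estimating functions of twice their smoothness, and this bound is attained. Finite sample tuning, heavier tails and the range $\alpha\le1/2$ are left for future work.

## Appendix: Proofs and Auxiliary Results

### A.1 Auxiliary Lemmas

The lemmas are stated under Assumptions 1–3 and proved in Section A.6. Constants $c,C$ do not depend on $n$ or on the distribution, and $n$ is large. Note that
$$n\tau^4\le a,\qquad a+\sqrt n\le Cn\tau^2,\qquad n^{1/3}\tau^2\to0,\qquad \#\mathcal M=O(\log n).$$
Taylor's theorem on each cube gives $|M_r\delta|^2\le Cnr^{-2s/d}$.

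Bounds involving $\varepsilon$ are applied conditionally on the regressors. I use three standard inequalities, with $x\ge1$.

- For fixed $u$, $|u'\varepsilon|\le C\sqrt x\,|u|$ with probability at least $1-2e^{-x}$.
- For fixed $A$, $|\varepsilon'A\varepsilon-E\varepsilon'A\varepsilon|\le C(\sqrt x\|A\|_F+x\|A\|_{op})$ with probability at least $1-2e^{-x}$. This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).
- If $e$ has independent coordinates in $[-L,L]$ and $\mathcal K$ is closed and convex, then $P(e\in\mathcal K)\,P(\operatorname{dist}(e,\mathcal K)\ge t)\le \exp(-t^2/(16L^2))$ (Talagrand, 1995).

**Lemma A.1.**

*(i) $\#\mathcal N_K\le e^{CK}$, and $\|\eta-\pi_K\eta\|\le CK^{-\alpha}$ for all $\eta\in\mathcal H$.*

*(ii) $\|v(z)\|\le C\tau|z|_\infty$. If $J\ge a$ and $z_j=0$ for $j\le J$, then $\|v(z)\|\le C\omega_J|z|_\infty$.*

*(iii) For $\eta_0\in\mathcal H$ and $\eta=\pi_a\eta_0$, there is $z^0$ with $|z^0|_\infty\le2B$, $|z^0|^2\le Ca\log n$ and $|f_{\eta_0}-f_\eta-W_\eta z^0|^2\le Ca$.*

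**Lemma A.2.** *Let $1\le K\le a$, and let $\eta,\bar\eta\in\mathcal H$ satisfy $\|\eta-\bar\eta\|\le C_0K^{-\alpha}$. For every orthogonal projection $M$,*
$$\|S(M,\eta)-S(M,\bar\eta)\|_F^2\le Ca^2/K,$$
*where $C$ depends on $C_0$.*

**Lemma A.3.** *W.p.a.1, $|\sum_{i\ne j}S(M,\eta)_{ij}\varepsilon_i\varepsilon_j|\le Ca\log n$ for all $M\in\mathcal M$ and $\eta\in\mathcal N$.*

**Lemma A.4.** *W.p.a.1, the following hold for all dimensions $r\le n^{2/3}$, all $M\in\mathcal M$ and all $\eta\in\mathcal N$.*

*(i) $P_r$ has rank $r$, $|P_{r,ij}|\le Cr/n$ and $\sum_j|P_{r,ij}|\le C$.*

*(ii) $|\hat\varepsilon-\varepsilon|^2\le Cn\tau^2$ and $|\varepsilon|_\infty+|\hat\varepsilon|_\infty\le C\sqrt{\log n}$.*

*(iii) $|\sum_iS(M,\eta)_{ii}(\hat\varepsilon_i^2-\varepsilon_i^2)|\le Ca$ and $|\sum_iP_{r,ii}(\hat\varepsilon_i^2-\varepsilon_i^2)|\le Cr\tau^2$.*

**Lemma A.5.** *Let $H=MW_\eta$ and $\hat z=(H'H+I)^{-1}H'\varepsilon$. W.p.a.1, for all $M\in\mathcal M$ and $\eta\in\mathcal N$, one can write $\hat z=z^1+z^2$ with*
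$$|z^1|_\infty\le\tfrac12\log n,\qquad |Hz^2|^2+|z^2|^2\le Ca\log n .$$

**Lemma A.6.** *For each $\epsilon\in(0,1)$ there is $C$ such that, w.p.a.1, for all $\eta\in\mathcal N$ and $|w|_\infty\le2\log n$,*
$$|g-f_\eta-W_\eta w|^2\ge(1-\epsilon)n\Delta(g)^2-Ca\log^4n .$$

**Lemma A.7.** *Let $U_r=\sum_{i\ne j}P_{r,ij}\varepsilon_i\varepsilon_j$. On the event in Lemma A.4(i), for all $r\in\mathcal R_n$, $cr\le V_r\le Cr$ and*
$$\sup_t\big|P(U_r\le tV_r^{1/2}\mid X_1,\dots,X_n)-\Phi(t)\big|\le Cr^{-1/2}.$$
*Moreover, $\max_{r\in\mathcal R_n}|\hat V_r/V_r-1|\to0$ in probability, uniformly over $\mathcal P(s)$.*

### A.2 Proof of Theorem 1

**Step 1. Expand the criterion.** Fix $M\in\mathcal M$ and $\eta\in\mathcal N$. Write $H=MW_\eta$, $S=S(M,\eta)$ and $\mu=M(g-f_\eta)$. Define
$$D(u)=\big(|\mu-Hu|^2+|u|^2\big)^{1/2}.$$
The vector $\hat z$ of Lemma A.5 satisfies $H'(M\varepsilon-H\hat z)=\hat z$. Expanding the squares gives, for every $z$,
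$$|M\varepsilon+\mu-Hz|^2+|z|^2=|M\varepsilon|^2-\varepsilon'S\varepsilon+2\varepsilon'(I-S)\mu+D(z-\hat z)^2 .\tag{A.1}$$

**Step 2. Bound the random terms.** The following statements hold w.p.a.1, simultaneously in $M$ and $\eta$. By Lemmas A.3 and A.4(iii),
$$\Big|\varepsilon'S\varepsilon-\sum_iS_{ii}\hat\varepsilon_i^2\Big|\le Ca\log n .$$
There are at most $e^{Ca}$ pairs $(M,\eta)$, so $|\varepsilon'(I-S)\mu|\le C\sqrt a\,|(I-S)\mu|$. Since $0\preceq S\preceq I$,
$$|(I-S)\mu|^2\le\mu'(I-S)\mu=\min_uD(u)^2 .$$
Lemma A.5 and the triangle inequality give $|D(z-\hat z)-D(z-z^1)|\le C\sqrt{a\log n}$.

Let $L(\eta,z)$ be the expression minimized in (1), and put $w=z-z^1$. Substituting these bounds in (A.1) yields, for every $z$,
$$\big|L(\eta,z)-|M\varepsilon|^2-D(w)^2\big|\le C\sqrt{a\log n}\,D(w)+Ca\log n\le\epsilon D(w)^2+C_\epsilon a\log n .\tag{A.2}$$

**Step 3. Lower bounds.** The left inequality in (2) follows at once from (A.2). If $|z|_\infty\le\log n$, then $|w|_\infty\le2\log n$. For $M=I$, $D(w)\ge|g-f_\eta-W_\eta w|$. Lemma A.6 and (A.2), each applied with $\epsilon/2$, give (3).

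**Step 4. Upper bound.** Take $\eta=\pi_a\eta_0$ and $z=z^1+z^0$, with $z^0$ from Lemma A.1(iii). This point is feasible, because $|z|_\infty\le\frac12\log n+2B$. Here $w=z^0$, and
$$D(z^0)\le|M\delta|+C\sqrt{a\log n}.$$
Applying (A.2) with a smaller $\epsilon$ gives the right inequality in (2). ∎

### A.3 Proof of Theorem 2

Note that $|\varepsilon|^2-|M_r\varepsilon|^2=\varepsilon'P_r\varepsilon$. Under the null, (2) and Lemma A.4(iii) give, w.p.a.1,
$$\max_{r\in\mathcal R_n}\frac{|T_r-U_r|}{\sqrt r}\le C\Big(\frac{a\log n}{\sqrt{r_0}}+n^{1/3}\tau^2\Big)\to0 .$$
Lemma A.7 now proves the claim for $t_r$.

The same lemma bounds the conditional probability that $U_r>\frac34\gamma_nV_r^{1/2}$ for some $r\in\mathcal R_n$ by
$$C\log n\,\big\{(\log n)^{-9/8}+r_0^{-1/2}\big\}\to0 .$$
Hence, w.p.a.1, $T_r-\gamma_n\hat V_r^{1/2}\le-c\gamma_n\sqrt{r_0}$ for all $r>r_0$. Since $T_{r_0}=O_p(\sqrt{r_0})$, it follows that $\hat r=r_0$ and $\hat t=t_{r_0}$ w.p.a.1. ∎

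### A.4 Proof of Theorem 3

By Theorem 1 and Lemma A.4(iii), w.p.a.1, for all $r\in\mathcal R_n$,
$$T_r\ge U_r+(1-\epsilon)n\Delta(g)^2-C_\epsilon\big(a\log^4n+nr^{-2s/d}\big)-o(\sqrt r).\tag{A.3}$$

For (a), choose $r\in\mathcal R_n$ of order $\max\{r_0,(n/\gamma_n)^{2d/(4s+d)}\}$. This is possible because $s\ge d/2$. Then
$$nr^{-2s/d}\le C\gamma_n\sqrt r,\qquad \gamma_n\sqrt r\le C\big\{a\log^4n+n(\gamma_n/n)^{4s/(4s+d)}\big\}.$$
By Lemma A.7, w.p.a.1, $U_r\ge-\gamma_n\sqrt r$ and $\hat V_r+\hat V_{r_0}\le Cr$. The definition of $\hat r$ implies $T_{\hat r}\ge T_r-\gamma_n\hat V_r^{1/2}$. If the constant in (a) is large enough, (A.3) with $\epsilon=1/2$ gives $T_{\hat r}\ge\gamma_n\sqrt r$. Thus $\hat t\ge c\gamma_n\to\infty$.

For (b), the condition $\alpha>s/d$ gives $a\log^4n=o(\sqrt r)$. Also $nr^{-2s/d}=O(\sqrt r)$, $U_r=O_p(\sqrt r)$ and $n\Delta(g)^2/\sqrt r\to\infty$. The claim follows from (A.3).

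For (c), (A.3) and Lemma A.7 give the stated bound with $(1-\epsilon)n\Delta(g)^2$ in place of $n\Delta(g)^2$. Let $\epsilon\to0$, and note that $\Phi((1-\epsilon)y-c_\beta)\to\Phi(y-c_\beta)$ uniformly in $y\ge0$. ∎

### A.5 Proof of Theorem 4

Take $X$ uniform and $\varepsilon$ standard normal and independent of $X$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in the interior of the unit cube and equal to one on a smaller cube $\mathcal C$. Its dimension is $d$ in part (a) and $p$ in part (b).

**Part (a).** The prior is that of Ingster (1993). Fix $\eta_0\in\mathcal H$ and let $J=\lceil n^{2/(4s+d)}\rceil$. For independent random signs $\zeta_\nu$, $\nu\in\{0,\dots,J-1\}^d$, put
$$g_\zeta=f_{\eta_0}+\delta_\zeta,\qquad \delta_\zeta(x)=AJ^{-s}\sum_\nu\zeta_\nu\chi(Jx-\nu).$$
For a small constant $A$, these distributions belong to $\mathcal P(s)$. Let $\bar\zeta$ be an independent copy of $\zeta$. Under $f_{\eta_0}$, the likelihood ratio of the mixture has second moment
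$$E\Big(\int e^{\delta_\zeta\delta_{\bar\zeta}}\Big)^n\le e^{nJ^{-4s}}E\exp\Big(n\int\delta_\zeta\delta_{\bar\zeta}\Big)\le\exp\big(o(1)+A^4n^2J^{-4s-d}\big)\le e^{A^4+o(1)}.$$
For small $A$, the mixture is therefore within $\epsilon/2$ of this null distribution in total variation.

It remains to show that $g_\zeta$ is far from the whole model. Fix $y\in\mathcal C$ and consider the $J^d$ points $(\nu+y)/J$. Each $h_l$ omits a coordinate. The values of $f_\eta$ at these points, for $\eta\in\mathcal H^+$, are therefore Lipschitz functions of at most $CJ^{d-1}$ bounded numbers. Let those numbers range over a full box. The resulting set of vectors is covered by $\exp(CJ^{d-1}\log n)$ balls of radius $1/n$ in the maximum norm.

For a given center, $g_\zeta$ differs from it by at least $AJ^{-s}$ at each point with probability at least $1/2$, independently across points. By Hoeffding's inequality, this happens at a quarter or more of the points, except with probability $e^{-J^d/8}$. Take a union bound over the centers. With probability $1-o(1)$, uniformly in $y\in\mathcal C$, every vector in the set has mean squared distance at least $cJ^{-2s}$ from $g_\zeta$ on this lattice.

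By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ this holds for a set of $y$ with at least half the measure of $\mathcal C$. Integrating over $y$ gives $\Delta(g_\zeta)^2\ge cJ^{-2s}$. Averaging the rejection probability over the prior completes the proof.

**Part (b).** I use moment matching, as Juditsky and Nemirovski (2002) do for testing positivity. Let $q=\lceil\log n\rceil$, $y^*=1+q^{-2}$ and $b=1-q^{-2}$. Let $y_0,\dots,y_q$ be the extreme points of the Chebyshev polynomial $\mathsf T_q$, rescaled to $[-b,b]$. Lagrange interpolation gives $u(y^*)=\sum_ic_iu(y_i)$ for all polynomials $u$ of degree at most $q$. The $c_i$ alternate in sign, so
$$\sum_i|c_i|=\mathsf T_q(y^*/b)\le\mathsf T_q(1+3q^{-2})\le\cosh\sqrt6<6 .$$
Move the terms with $c_i<0$ to the left side and normalize. This yields probability measures $\lambda_0$ on $[-b,b]$ and $\lambda_1$ on $[-b,b]\cup\{y^*\}$. Their first $q$ moments agree, and $\lambda_1\{y^*\}\ge1/6$.

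Let $J=\lceil n^{1/(4s_h+p)}\rceil$ and $A=c_0(q^2J)^{-2s_h}$. For $k=0,1$, draw the $\zeta_\nu$ independently from $\lambda_k$ and set
$$g_\zeta(x)=A\Big\{1-\sum_\nu\zeta_\nu\chi\big(J(x_1,\dots,x_p)-\nu\big)\Big\}.$$

Under $\lambda_0$, $g_\zeta\ge Aq^{-2}$. The derivatives of $\sqrt{g_\zeta}$ of order $j\le\lceil s_h\rceil$ are then bounded by $C\sqrt A(q^2J)^j$. By interpolation, its Hölder norm is at most $C\sqrt A(q^2J)^{s_h}\le1$ for small $c_0$. So the null holds.

Under $\lambda_1$, $g_\zeta+A\ge A/2$, and the same calculation gives $\sqrt{g_\zeta+A}\in\mathcal H$. The distribution thus lies in $\mathcal P(s)$, with $\delta=-A$. With probability $1-o(1)$, at least one twelfth of the $\zeta_\nu$ equal $y^*$. Then $g_\zeta=-Aq^{-2}$ on a set of measure at least $c$. Every function in the model is nonnegative, so $\Delta(g_\zeta)\ge cAq^{-2}$, which is the stated separation.

Finally, condition on the regressors. With probability $1-o(1)$, each of the $J^p$ cells contains at most $2n/J^p$ observations. Within a cell, the vector of values $A-Y_i$ is $N(\zeta_\nu u,I)$, where $|u|^2\le2nA^2/J^p\le1$. The cells are independent. Let $\ell_0,\ell_1$ be the two mixture likelihood ratios for one cell with respect to $N(0,I)$. Expanding the exponential gives
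$$E_{N(0,I)}(\ell_1-\ell_0)^2=\sum_{j>q}\frac{|u|^{2j}}{j!}\Big(\int y^j\,d(\lambda_1-\lambda_0)\Big)^2\le4\sum_{j>q}\frac{4^j}{j!}.$$
This tends to zero faster than any power of $n$. Summing total variation distances over the cells shows that the distance between the two mixtures is $o(1)$. ∎

### A.6 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** Assumption 3(a) implies
$$\Big\|\sum_jc_j\psi_j\Big\|\le B\sum_{l\ge0}\ \max_{2^l\le j<2^{l+1}}|c_j| .\tag{A.4}$$
The number of groups is at most $\prod_{j\le K}\{(2B+2)(K/j)^{\alpha+1}\}\le e^{CK}$, since $K^K/K!\le e^K$. Within a group, the $j$th coefficients differ by at most $K^{-\alpha}j/K$ for $j\le K$, and by at most $2Bj^{-\alpha}$ for $j>K$. The right side of (A.4) is then bounded by two geometric series, which proves (i). Part (ii) follows in the same way, using $\alpha>1/2$.

For (iii), set $z_j^0=(b_j(\eta_0)-b_j(\eta))/\omega_j$. Then $|z^0_j|\le1$ for $j\le a$, and $|z_j^0|\le2B(a/j)^{1/2}$ for $a<j\le m$. This gives both bounds on $z^0$. By (A.4),
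$$\|\eta_0-\eta-v(z^0)\|\le Cm^{-\alpha}=C\tau^2 .$$
Also $\|\eta_0-\eta\|\le C\tau$. By Assumption 2, each coordinate of $f_{\eta_0}-f_\eta-W_\eta z^0$ is at most $C\tau^2$ in absolute value. Now use $n\tau^4\le a$. ∎

**Proof of Lemma A.2.** Write $\mathsf S(H)=I-(I+HH')^{-1}$, so that $S(M,\eta)=\mathsf S(MW_\eta)$. For any $G$ and $H$,
$$\mathsf S(H)-\mathsf S(G)=(I+GG')^{-1}\big\{(H-G)H'+G(H-G)'\big\}(I+HH')^{-1}.$$
Since $\|(I+GG')^{-1}G\|_{op}\le1/2$, and likewise for $H$, this implies
$$\|\mathsf S(H)-\mathsf S(G)\|_F\le\|H-G\|_F .$$
The identity also shows that the difference has rank at most $2\operatorname{rank}(H-G)$. Its operator norm is at most one, because both smoothers lie between $0$ and $I$.

Let $J=\lceil a^2/K\rceil$, so that $a\le J\le m$. Pass from $MW_\eta$ to $MW_{\bar\eta}$ in two steps. Replacing the first $J$ columns changes the smoother by at most $\sqrt{2J}$ in Frobenius norm.

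For the other columns, apply Lemma A.1(ii) to vectors of signs supported on $j>J$, together with the Lipschitz bound in Assumption 2. Each row of $W_\eta-W_{\bar\eta}$, restricted to $j>J$, has $\ell_1$ norm at most $CK^{-\alpha}\omega_J$. The second step thus changes the smoother by a matrix whose squared Frobenius norm is at most
$$CnK^{-2\alpha}\omega_J^2\le CnK^{-2\alpha}a^{-2\alpha}(a/K)^{1-2\alpha}=\frac{Cna^{1-4\alpha}}{K}\le\frac{Ca^2}{K}.\qquad∎$$

**Proof of Lemma A.3.** Fix $M$ and let $\Xi(\eta)=\sum_{i\ne j}S(M,\eta)_{ij}\varepsilon_i\varepsilon_j$, which has mean zero. Let $K_t=\min(2^t,a)$ for $t=0,\dots,T$, where $T=\lceil\log_2a\rceil$. For $\eta\in\mathcal N$,
$$\Xi(\eta)=\Xi(\pi_1\eta)+\sum_{t<T}\big\{\Xi(\pi_{K_{t+1}}\eta)-\Xi(\pi_{K_t}\eta)\big\}.$$
By Lemma A.1(i), the $t$th increment ranges over at most $e^{CK_t}$ quadratic forms, and its two parameters are within $CK_t^{-\alpha}$ of each other. Deleting the diagonal of a matrix does not increase its Frobenius norm and at most doubles its operator norm. By Lemma A.2, each form has Frobenius norm at most $Ca/\sqrt{K_t}$ and operator norm at most two.

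Apply the Hanson–Wright inequality with $x=C(K_t+\log n)$. Outside an event of probability $1/n$, all increments at level $t$ are bounded by
$$C\big(a+a\sqrt{(\log n)/K_t}+K_t+\log n\big).$$
The first term $\Xi(\pi_1\eta)$ satisfies the same bound with $K_t=1$, because $\#\mathcal N_1\le C$ and $\|S\|_F^2\le m=a^2$. These bounds sum to at most $Ca\log n$. A union bound over the $O(\log^2n)$ pairs $(t,M)$ completes the proof. ∎

**Proof of Lemma A.4.** (i) On each cube, take a polynomial basis that is orthonormal for Lebesgue measure. Its elements are bounded by $C\sqrt r$, and its population Gram matrix has eigenvalues in $[1/B,B]$. By Bernstein's inequality, outside an event of probability $Ce^{-cn/r}$, the sample Gram matrix has eigenvalues at least $1/(2B)$ and the cube contains at most $Cn/r$ observations. Take a union bound over cubes and dimensions. The claims follow because $P_r$ is block diagonal.

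(ii) Put $\mu_\eta=M_{r_*}(g-f_\eta)$. W.p.a.1, $|\varepsilon'\mu_\eta|\le C\sqrt a|\mu_\eta|$ for all $\eta\in\mathcal N$. Comparing the least squares criterion at $\tilde\eta$ and at $\pi_a\eta_0$ gives
$$|\mu_{\tilde\eta}|^2\le C\big(|\mu_{\pi_a\eta_0}|^2+a\big)\le C\big(n\tau^2+nr_*^{-2s/d}+a\big)\le Cn\tau^2,$$
where the last step uses $s\ge d/2$. By the Hanson–Wright inequality, $|P_{r_*}\varepsilon|^2\le Cr_*$ w.p.a.1. The first claim follows from $\hat\varepsilon-\varepsilon=\mu_{\tilde\eta}-P_{r_*}\varepsilon$. The second follows from the sub-Gaussian tails, the boundedness of $g$ and $f_\eta$, and the row sum bound in (i).

(iii) By Lemma A.1(ii) and Assumption 2, the rows of $W_\eta$ have norm at most $C\tau$. By (i), so do the rows of $H=MW_\eta$. Since $S(M,\eta)\preceq HH'$, it follows that $S(M,\eta)_{ii}\le C\tau^2$.

Let $\Omega$ be the diagonal part of any of the matrices $S(M,\eta)$ or $P_r$. Let $\Pi$ be the projection on the span of $\mu_{\bar\eta}$ and the range of $P_{r_*}$, for any $\bar\eta\in\mathcal N$. There are at most $e^{Ca}$ pairs $(\Omega,\Pi)$, and they do not depend on $\varepsilon$. By the Hanson–Wright inequality, w.p.a.1, all of them satisfy
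$$|\Pi\Omega\varepsilon|^2\le C\|\Omega\|_{op}^2(r_*+a).$$
The vector $e=\hat\varepsilon-\varepsilon$ lies in the range of one such $\Pi$. Therefore
$$\Big|\sum_i\Omega_{ii}(\hat\varepsilon_i^2-\varepsilon_i^2)\Big|=|e'\Omega e+2e'\Pi\Omega\varepsilon|\le C\|\Omega\|_{op}\,n\tau^2 .$$
Substituting $\|\Omega\|_{op}\le C\tau^2$ and $\|\Omega\|_{op}\le Cr/n$ gives the two claims. ∎

**Proof of Lemma A.5.** Let $G=(H'H+I)^{-1}H'$ and $\mathcal K=\{e:|Ge|_\infty\le\frac12\log n\}$. This set is closed and convex. Since $\|G\|_{op}\le1/2$,
$$P(\varepsilon\notin\mathcal K)\le2m\exp(-c\log^2n).$$
Let $\bar\varepsilon$ be $\varepsilon$ with each coordinate clipped at $\pm C\sqrt{\log n}$, where $C$ is chosen so that $P(\bar\varepsilon\ne\varepsilon)\le1/n$. Then $P(\bar\varepsilon\in\mathcal K)\ge1/2$.

Apply Talagrand's inequality to $\bar\varepsilon$ and take a union bound over the at most $e^{Ca}$ pairs $(M,\eta)$. W.p.a.1, $\operatorname{dist}(\bar\varepsilon,\mathcal K)^2\le Ca\log n$ for all of them. On the further event $\bar\varepsilon=\varepsilon$, write $\varepsilon=e_1+e_2$ with $e_1\in\mathcal K$ and $|e_2|^2\le Ca\log n$. Set $z^1=Ge_1$ and $z^2=Ge_2$. Then
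$$|Hz^2|^2+|z^2|^2=e_2'S(M,\eta)e_2\le|e_2|^2 .\qquad∎$$

**Proof of Lemma A.6.** Let $u$ be a fixed function with $0\le u\le L$. Since $e^{-\epsilon y}\le1-\epsilon(1-\epsilon)y$ on $[0,1]$, Markov's inequality gives
$$P\Big(\sum_iu(X_i)\le(1-\epsilon)nEu(X)-Lx/\epsilon\Big)\le e^{-x}.\tag{A.5}$$
Write $\mu=g-f_\eta$ and $\varphi=\mu-\dot f_\eta[v(w)]$. By Lemma A.1(ii), $|\varphi-\mu|\le b:=C\tau\log n$ everywhere. Let $\mathcal A=\{|\mu|\le b/\epsilon\}$, a subset of $[0,1]^d$ that does not depend on $w$.

Outside $\mathcal A$, $(1-\epsilon)|\mu|\le|\varphi|\le(1+\epsilon)|\mu|$. Apply (A.5) to $u=\mu^21_{\mathcal A^c}$ for all $\eta\in\mathcal N$, with $L=C$ and $x=Ca$.

On $\mathcal A$, $|\varphi|\le2b/\epsilon$. Apply (A.5) to $u=\varphi^21_{\mathcal A}$ for all $\eta\in\mathcal N$ and all $w$ in a grid of mesh $1/n$, with $L=4b^2/\epsilon^2$ and $x=Cm\log n$. Because $\alpha>1/2$,
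$$Lx/\epsilon\le Ca^{2-2\alpha}\log^3n\le Ca .$$
Rounding $w$ to the grid changes $\sum_iu(X_i)$ and $nEu(X)$ by at most $C$.

Adding the two parts shows that, w.p.a.1, for all $\eta$ and $w$,
$$\sum_i\varphi(X_i)^2\ge\frac{(1-\epsilon)^3}{(1+\epsilon)^2}\,nE\varphi(X)^2-Ca .$$
Finally, $\eta+v(w)\in\mathcal H^+$, so Assumption 2 gives $(E\varphi(X)^2)^{1/2}\ge\Delta(g)-C\tau^2\log^2n$. Hence
$$nE\varphi(X)^2\ge(1-\epsilon)n\Delta(g)^2-Ca\log^4n .$$
The lemma follows on starting from a smaller $\epsilon$. ∎

**Proof of Lemma A.7.** The variances $\sigma_i^2$ are bounded above and below, and $\sum_{i\ne j}P_{r,ij}^2=r-O(r^2/n)$. Thus $V_r$, the conditional variance of $U_r$, is of order $r$.

The matrix $P_r$ has $O(r)$ diagonal blocks, each of bounded Frobenius norm. So $U_r$ is a sum of $O(r)$ conditionally independent centered terms. Their third absolute moments are bounded by the Hanson–Wright inequality. The Berry–Esseen theorem gives the normal approximation.

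Let $\tilde V_r=2\sum_{i\ne j}P_{r,ij}^2\varepsilon_i^2\varepsilon_j^2$. Its conditional mean is $V_r$. Each block has a bounded second moment by Minkowski's inequality, so its conditional variance is $O(r)$. Since $\sum_{r\in\mathcal R_n}r^{-1}\to0$, Chebyshev's inequality gives $\max_r|\tilde V_r/V_r-1|\to0$ in probability. By Lemma A.4 and $\sum_jP_{r,ij}^2=P_{r,ii}$, w.p.a.1,
$$|\hat V_r-\tilde V_r|\le C\log n\,\frac rn\sum_i|\hat\varepsilon_i^2-\varepsilon_i^2|\le Cr\tau\log^{3/2}n=o(r),$$
uniformly in $r\in\mathcal R_n$. ∎
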